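# Arbitrarily Small Line Search Errors Can Slow SCALCG and CONMIN to the Order of Steepest Descent on Quadratics

Claude

*Autonomous unpublished manuscript*

The conjugate gradient methods SCALCG and CONMIN combine a double BFGS update with Beale-Powell restarts. With exact line searches they minimize a strongly convex quadratic of $n$ variables in at most $n$ iterations. We study their worst case, in exact arithmetic and with Powell's restart test, when each steplength may have a relative error of at most $\eta$. For every $n\ge5$, every $\eta\in(0,1)$ and every sufficiently large condition number $\kappa$, we construct a quadratic and a sequence of such errors for which no iteration removes more than the fraction $C(n)\,\eta^{-1/(n-3)}/\kappa$ of the optimality gap. The run starts along the negative gradient. Consequently, for any fixed $p>0$ and $\eta=\kappa^{-p}$, halving the gap takes $\kappa^{1-o(1)}$ iterations in the worst case over all dimensions. In dimension $n$, the least exponent $p$ that guarantees halving in $O(\sqrt\kappa)$ iterations is of order $n$. Without the double update, an exponent independent of $n$ suffices.

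Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization - *Unconstrained optimization, gradient methods*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Beale-Powell restart, memoryless BFGS update, scaling, Wolfe conditions, worst-case complexity

## 1. INTRODUCTION

Consider the problem

$$\min f(x),\qquad f(x)=\tfrac12x^TAx,\quad x\in R^n, \tag{1}$$

where $A$ is symmetric, with extreme eigenvalues $0<\mu\le L$ and condition number $\kappa=L/\mu$. Every strongly convex quadratic has this form up to a translation and an additive constant. In the worst case, halving $f$ costs steepest descent a number of iterations of order $\kappa$. Conjugate gradients with exact searches need only $O(\sqrt\kappa)$.

Shanno [19] introduced a double BFGS update to make conjugate gradients effective with inexact searches. It reproduces Beale's restart [3] when the searches are exact, and it is renewed according to Powell's test [18]. It is the conjugate gradient method of CONMIN [20]. Andrei's SCALCG [1] uses the same scheme with a spectral or anticipative scaling, and its good performance under loose Wolfe searches is attributed in [1] to the resulting direction. We ask how accurate the searches must be for this scheme to guarantee the speed of conjugate gradients.

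The answer is that the number of correct digits must grow linearly with the dimension. Our main result, Theorem 2, shows that for $n\ge5$ suitably chosen relative steplength errors of size at most $\eta$ force both methods to spend at least

$$c(n)\,\eta^{1/(n-3)}\,\kappa$$

iterations on halving $f$. The slow rate persists for the whole infinite run.

The convergence theorem of [1], whose proof was corrected by Babaie-Kafaki [2], gives no comparison of this kind. The counterexamples of Dai and Yuan [6] for the Beale-Powell algorithm and of Diao [8] for BFGS-type methods concern nonconvex functions. Das Gupta, Freund, Sun and Taylor [7] bound the rates of unrestarted methods with exact searches on smooth strongly convex functions. On quadratics, Crowder and Wolfe [5] and Powell [17] showed that a wrong initial direction can replace termination by linear convergence. This is the defect that Beale's restart repairs. Lenard [13] gave line search conditions under which certain restarted methods retain $n$-step quadratic convergence. We know of no earlier lower bound relating the speed of the double update scheme to the line search tolerance.

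Two ideas in our construction are classical. One is the two-cycle of restarted conjugate gradients studied by Forsythe [10]. The other is that components belonging to large eigenvalues are removed early (Forsgren [9]) but return under small perturbations (Greenbaum [11]). We show that their return can trigger Powell's test and replace the stored step by one carrying almost no useful information. A controllability argument shows that this can be repeated forever.

Sections 2 and 3 describe the method and the algorithm. Section 4 proves the lower bound. Section 5 compares it with upper bounds for very accurate searches and for the method with a single update.

## 2. THE METHOD

Write $g_k=Ax_k$, $s_k=x_{k+1}-x_k=\alpha_kd_k$ and $d_0=-g_0$. For $s\ne0$ and $y=As$, the BFGS update of a positive definite matrix $H$ is

$$U(H,s)=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}. \tag{2}$$

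We consider two scalings:

$$\theta^s(s)=\frac{s^Ts}{y^Ts},\qquad \theta^o(s)=\frac{y^Ts}{y^Ty}. \tag{3}$$

The first is the spectral scaling of SCALCG, which on quadratics equals its anticipative scaling. The second is the Oren-Spedicato scaling [16] of CONMIN. Both lie in $[1/L,1/\mu]$. Formulas (2) and (3) depend only on the line spanned by $s$.

The directions are $d_{k+1}=-H_{k+1}g_{k+1}$. A restart at step $r$ sets

$$H_{r+1}=U(\theta I,s_r),\qquad\theta=\theta(s_r). \tag{4}$$

Until the next restart, the normal directions use

$$H_{k+1}=U(H_{r+1},s_k),\qquad k>r. \tag{5}$$

A restart is made at step $k$ when Powell's inequality holds:

$$|g_{k+1}^Tg_k|\ge0.2\,\|g_{k+1}\|^2. \tag{6}$$

Let $\alpha_k^*$ be the exact steplength. We allow

$$\alpha_k=(1+\varepsilon_k)\alpha_k^*,\qquad|\varepsilon_k|\le\eta<1. \tag{7}$$

Then $g_{k+1}^Td_k=-\varepsilon_kg_k^Td_k$ and $f(x_{k+1})-f(x_k)=\frac12(1-\varepsilon_k)g_k^Ts_k$. Thus, for $\eta\le1/3$, condition (7) is equivalent to the strong Wolfe conditions with $\sigma_2=\eta$ and any $\sigma_1\le\eta$. It then also implies the conditions with $\sigma_1=10^{-4}$ and $\sigma_2=0.9$ used in [1].

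**Theorem 1.** *Under (7), every iteration satisfies*

$$f(x_{k+1})\le\Big(1-\frac{1-\eta^2}{\kappa}\Big)f(x_k).$$

*Moreover, $\kappa^{-1}A^{-1}\preceq H_k\preceq\kappa A^{-1}$ for $k\ge1$.*

**Proof:** We use the standard eigenvalue argument for self-scaling updates [15]. We have $U(A^{-1},s)=A^{-1}$ and $\theta\mu\le1\le\theta L$. Hence (2) preserves the inequalities $\theta\mu A^{-1}\preceq H\preceq\theta LA^{-1}$, which hold for $H=\theta I$. An exact search along $-Hg$ therefore lowers $f$ by

$$\frac{(g^THg)^2}{2g^THAHg}\ge\frac{g^THg}{2\theta L}\ge\frac f\kappa .$$

This also covers the first step. The error in (7) multiplies the decrease by $1-\varepsilon_k^2$. ■

Put $H=H_{r+1}$, and let $\tilde g=g_k+\alpha_k^*Ad_k$ be the gradient at the exact line minimizer. Expanding (5) gives

$$d_{k+1}=-H\tilde g+\frac{\tilde g^THAd_k}{d_k^TAd_k}\,d_k-\varepsilon_k\alpha_k^*d_k. \tag{8}$$

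**Proposition 1.** *Suppose that a restart is made at step $r$ and that $\varepsilon_k=0$ for $k\ge r$. From $x_{r+1}$ on, the method is the conjugate gradient method with preconditioner $H_{r+1}$. The gradients $g_k$, $k>r$, are orthogonal to $s_r$ and to one another. The solution is reached no later than $x_{r+n}$, without another restart.*

**Proof:** With $\varepsilon_k=0$, (8) is the preconditioned conjugate gradient recurrence. Since $HAs_r=s_r$, we have $s_r^TA(HA)^jHg_{r+1}=s_r^Tg_{r+1}=0$ for all $j$. So the Krylov spaces are $A$-orthogonal to $s_r$ and have dimension at most $n-1$, and $s_r^Tg_k=0$. For vectors $g,g'$ orthogonal to $s_r$, (4) gives $g^THg'=\theta g^Tg'$. The gradients are $H$-orthogonal, hence orthogonal, and (6) fails until termination. ■

## 3. THE ALGORITHM

*Step 1. Initialization.* Choose $x_0$ and one of the scalings (3). Set $d_0=-g_0$ and $k=0$.

*Step 2. Line search.* Take any $\alpha_k$ satisfying (7) and set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

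*Step 3. Update.* If $k=0$ or (6) holds, set $r=k$ and use (4). Otherwise use (5).

*Step 4. Direction.* Set $d_{k+1}=-H_{k+1}g_{k+1}$, increase $k$ by one and go to Step 2. ■

We call any resulting sequence an *$\eta$-run*. This is the scheme defined by equations (15), (20) and (22)-(24) of [1], with Powell's test as in the SCALCG experiments there. We follow those equations and [19] in storing the pair that defines the restart direction. The indices in Step 7 of the listing in [1], read literally, would store the next pair.

One may also force a restart $n$ iterations after the previous one. This does not affect the runs constructed below, whose restarts are $n-1$ iterations apart.

## 4. CONVERGENCE ANALYSIS FOR STRONGLY CONVEX QUADRATICS

Fix $m=n-3\ge2$ and split $R^n=R^{m+1}\times R^2$ into a *lower* and an *upper* block. Let $u$ be the first coordinate vector of $R^{m+1}$. We use

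$$A=\operatorname{diag}(\Lambda+\mu uu^T,\;BD),\qquad\Lambda=\operatorname{diag}(0,1,\dots,m), \tag{9}$$

where $B$ is a large number and $D$ is a positive diagonal matrix of order two.

Between two restarts, the method will make $m$ conjugate gradient steps in the lower block. One more would remove the error along $u$. However, these $m$ steps multiply perturbations in the upper block by about $B^m$, and this causes a restart first. Lemmas 1 and 2 treat an idealized version of the process. Lemmas 3 and 4 show that the algorithm can follow it.

### 4.1. The lower block

Let $M$ be positive definite and let $u^Tw=1$. Put

$$\mathcal K=\operatorname{span}\{(M\Lambda)^jMw:\ 0\le j<m\}.$$

Call $(w,M)$ *regular* if $\mathcal K$ and $u$ together span $R^{m+1}$.

**Lemma 1.** *Let $(w,M)$ be regular. The conjugate gradient method with preconditioner $M$, applied from the origin to $p\mapsto w^Tp+\frac12p^T\Lambda p$, makes $m$ nonzero steps of positive curvature. The gradient $w^+$ after these steps is the unique vector orthogonal to $\mathcal K$ with $u^Tw^+=1$. The last direction, scaled to have initial slope $-1$, is*

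$$Mw^+/h-u,\qquad h=(w^+)^TMw^+. \tag{10}$$

*The pair $(w^+,M)$ is regular, and $(w^+)^+=w$.*

**Proof:** The matrix $\Lambda$ is positive definite on $\mathcal K$, and every gradient has first component one. This gives the first two assertions. The gradients $w^{(0)},\dots,w^{(m)}$ are $M$-orthogonal and form a basis. With $h_j=w^{(j)T}Mw^{(j)}$, taking inner products with this basis shows that

$$u=\sum_{j=0}^mMw^{(j)}/h_j .$$

The scaled last direction is $-\sum_{j<m}Mw^{(j)}/h_j$, which is (10).

The conditions $(w^+)^T(M\Lambda)^jMw=0$, $j<m$, are symmetric in $w$ and $w^+$, so only regularity remains. Suppose that $\pi(M\Lambda)Mw^+$ is a multiple of $u$ for a nonzero polynomial $\pi$ of degree $i<m$. Multiplying by $w^T(M\Lambda)^{m-i}$ gives $(w^+)^T(M\Lambda)^mMw=0$. Hence $M\Lambda\mathcal K\subset\mathcal K$, and equality holds because $\Lambda$ is injective on $\mathcal K$. Then $w$ lies in the range of $\Lambda$, contrary to $u^Tw=1$. ■

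Now take $M=I+vv^T$, and let $\Omega$ be the open set of pairs $(w,v)$ for which $(w,M)$ is regular. By Lemma 1,

$$S(w,v)=(w^+,v)$$

is a smooth involution of $\Omega$.

To compute it, write $w=(1,\bar w)$ and $v=(v_0,\bar v)$, and set

$$\bar\Lambda=\operatorname{diag}(1,\dots,m),\quad\bar M=I+\bar v\bar v^T,\quad P=\bar M\bar w+v_0\bar v,\quad\gamma=1+\frac{v_0^2}{1+\|\bar v\|^2}.$$

Define $P^+$ from $w^+$ in the same way. The last $m$ components of $(M\Lambda)^jMw$ form the vector $(\bar M\bar\Lambda)^jP$. Regularity means that these vectors, for $j<m$, are independent. Since $\gamma$ is the Schur complement of $\bar M$ in $M$, the conditions defining $w^+$ become

$$(P^+)^T\bar M^{-1}P=-\gamma,\qquad(P^+)^T\bar M^{-1}(\bar M\bar\Lambda)^jP=0\quad(1\le j<m).$$

Let $b_j=(-1)^j\binom mj$ for $1\le j\le m$, and divide vectors componentwise. If $\bar v=0$, the pair is regular exactly when $\bar w$ has no zero component, and then $\bar w^+=\gamma b/\bar w$. Continuity and homogeneity give a more general statement. Suppose that $\bar v\to0$ and $P/\tau\to P_0$, where $\tau>0$ may vary and $P_0$ has no zero component. Then the pair is eventually regular, and

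$$\tau P^+/\gamma\to b/P_0. \tag{11}$$

### 4.2. Steering the lower block

Let $\omega(v)$ be a smooth positive function. For $t\in\{\pm\frac14,\pm\frac12\}$ define

$$F_t(w,v)=\sqrt h\,\Big(\frac1t+\omega t\Big)u-\frac{\omega t}{\sqrt h}\,Mw,\qquad M=I+vv^T,\quad h=w^TMw. \tag{12}$$

Note that $F_{-t}=-F_t$. A *program* is a finite sequence of operations of two kinds: applying $S$, or following $\dot v=F_t(w,v)$, $\dot w=0$ inside $\Omega$ for a given time.

Let $w^*=(1,\sqrt{|b_1|},\dots,\sqrt{|b_m|})$.

**Lemma 2.** *There is a compact neighbourhood $K\subset\Omega$ of $(w^*,0)$ such that every point of $K$ is carried into the interior of $K$ by some program.*

**Proof:** Write $(w,v)\leadsto(w',v')$ if programs starting from the first pair can end arbitrarily close to the second. Each program is continuous on an open set, so this relation is transitive on $\Omega$.

*Moving $v$.* We claim:

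(∗) If $\bar v'=\alpha\bar v+\beta\bar w$ with $\alpha\ge0$, and the segment from $(w,v)$ to $(w,v')$ lies in $\Omega$, then $(w,v)\leadsto(w,v')$.

Parametrize such vectors $v'$ by $(a,\alpha,\beta)$, where $a=w^Tv'$ and $\alpha>0$. The fields $u$ and $Mw=w+av'$ lift to

$$\partial_a\qquad\text{and}\qquad h\,\partial_a+a\alpha\,\partial_\alpha+(1+a\beta)\,\partial_\beta .$$

Modulo $\partial_a$, their Lie bracket is $\alpha\partial_\alpha+\beta\partial_\beta$. The three fields are independent, because $a\alpha\beta-(1+a\beta)\alpha=-\alpha\ne0$. The fields $F_{1/4}$ and $F_{1/2}$ are obtained from $u$ and $Mw$ by a smooth invertible matrix of coefficients, so their lifts have the same property.

The Chow-Rashevskii theorem [4] states that if smooth fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of integral curves of those fields, followed in either direction. Apply it to the component of the preimage of $\Omega$ containing the lifted segment. This proves (∗) for $\alpha>0$. The case $\alpha=0$ follows by taking limits.

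*Moving $w$.* Suppose that $\bar w$ and

$$\bar w'=a_1\bar w+a_2\,b/\bar w,\qquad a_2\ne0, \tag{13}$$

have positive components. We show that $(w,0)\leadsto(w',0)$. Put $V=\bar w'-\bar w$, and let $\nu,\vartheta>0$ be small.

Apply $S$, which replaces $\bar w$ by $b/\bar w$. By (∗), move $v$ to $(0,\nu a_2b/\bar w)$. Apply $S$ again. The resulting gradient $w_\nu$ tends to $w$ as $\nu\to0$. By (∗), move $\bar v$ to $\vartheta\big(a_2b/\bar w+(a_1-1)\bar w_\nu\big)$. Letting $\nu\to0$, we get

$$(w,0)\leadsto(w,(0,\vartheta V)).$$

Next raise $v_0$ from $0$ to $1/\vartheta$. On the way, $P=\bar w+v_0\vartheta V+O(\vartheta^2)$ stays near the segment $[\bar w,\bar w']$, so (∗) applies. At the end, $P=\bar w'+o(1)$ and $\vartheta^2\gamma=1+o(1)$ as $\vartheta\to0$. By (11), applying $S$ replaces $\bar w$ by

$$\vartheta^{-2}\big(b/\bar w'+o(1)\big).$$

Shrink $\bar v$ to zero with $v_0$ fixed. This is allowed, since $\vartheta^2P=b/\bar w'+o(1)$ throughout. Another application of $S$ gives $\bar w'+o(1)$. Finally lower $v_0$ to zero and let $\vartheta\to0$.

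*Contraction.* Use (13) with $(a_1,a_2)=(1,\frac12)$ and then with $(\frac45,-\frac3{10})$. In the variable $\zeta=\bar w_j/\sqrt{|b_j|}$, the two maps are

$$\zeta\mapsto\zeta+\frac{(-1)^j}{2\zeta},\qquad\zeta\mapsto\frac45\zeta-\frac{3(-1)^j}{10\zeta}.$$

For even $j$ they send $1\mapsto\frac32\mapsto1$, and their composition has derivative $\frac7{15}$ at $1$. For odd $j$ they send $1\mapsto\frac12\mapsto1$, with derivative $-\frac35$.

Define $K$ by $|\bar w_j/\sqrt{|b_j|}-1|\le\delta_0$ for all $j$ and $\|v\|\le\delta_0$, with $\delta_0$ small. From any point of $K$, first send $v$ to zero by (∗), and then apply this contraction. The resulting point is interior to $K$, so a program approximating it closely enough ends in the interior. ■

### 4.3. One restart cycle

In this subsection $D$ is fixed. All limits are taken as $B\to\infty$ and $\mu\to0$, independently.

A *state* is a pair of vectors

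$$s=(v,e),\qquad G=(w,G'),\qquad e_1=1,\quad u^Tw=1,\quad s^TG=0.$$

It describes a restart: $s$ spans the last step, and $G$ is the gradient at the exact minimizer along that step. The normalization of $G$ is harmless, since the algorithm commutes with rescaling $x$. If the last steplength is inexact, the actual gradient is $G+\xi As/s^TAs$ for some $\xi$.

Let $q_*$ be the component of $G'$ orthogonal to $e$. Put $\hat y=De/e^TDe$. Let $c=\|s\|^2$ for $\theta^s$ and $c=\|\hat y\|^{-2}$ for $\theta^o$, so that $\theta\,s^TAs\to c$. Define

$$M=I+\frac{vv^T}{\|e\|^2},\qquad N^{-1}=I-\frac{ee^T}{\|e\|^2}+c\,\hat y\hat y^T, \tag{14}$$

$$\lambda_s=\frac{e^TDe}{c},\qquad\lambda=\frac{\|e\|^2\det D}{e^TDe}.$$

We have $N^{-1}e=c\hat y$ and $\det N=\|e\|^2/c$. Hence $DN\hat y=\lambda_s\hat y$, and the other eigenvalue of $DN$ is $\lambda$.

Call the state *good* if $(w,M)$ is regular, $q_*\ne0$ and $\lambda\ne\lambda_s$. Let $w^-$ and $w^+$ be the last two gradients in Lemma 1, and let $h$ be as in (10). In the next lemma, iterations are numbered from the restart.

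**Lemma 3.** *Let a good state and a vector $\chi\in R^2\setminus\{0\}$ be given, and put $q=N^{-1}\chi$ and $\psi=\chi^Tq$. There are $\xi,\varepsilon=O(B^{-m})$ with the following property. Start from $g_0=G+\xi As/s^TAs$. Search along the restart direction with relative error $\varepsilon$, and then along $m+1$ normal directions exactly. Then all these steps and gradients are bounded, and*

$$g_{k+1}^Tg_k\to0\quad(k<m),\qquad g_{m+1}^Tg_m\to-\frac{(v^Tw^-)(e^Tq)}{\|e\|^2}, \tag{15}$$

$$g_{m+1}\to\Big(w^+,\ q-\frac{v^Tw^+}{\|e\|^2}e\Big),\qquad g_{m+2}-g_{m+1}\to\Big(0,\ -\frac{(h+\psi)D\chi}{\chi^TD\chi}\Big), \tag{16}$$

$$-\frac{d_{m+1}}\theta\to\Big(\frac{e^T\chi}{\|e\|^2}v+(h+\psi)u-\frac\psi hMw^+,\ \chi\Big),\qquad-\frac{g_{m+1}^Td_{m+1}}\theta\to h+\psi. \tag{17}$$

*The bounds and limits are uniform on compact sets of good states and nonzero vectors $\chi$.*

**Proof:** Divide all directions by $\theta$ and multiply all steplengths by $\theta$. All estimates below are uniform on the compact sets in question.

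*Separation of the blocks.* The inverse of the rescaled preconditioner is

$$\Gamma=\theta\,U(\theta I,s)^{-1}=I-\frac{ss^T}{\|s\|^2}+\theta\,\frac{Ass^TA}{s^TAs}.$$

It is a smooth function of the state, $\mu$ and $1/B$, including at $\mu=1/B=0$. There its last term is $c\,(0,\hat y)(0,\hat y)^T$. Set

$$Z=\begin{pmatrix}I&Y\\X&I\end{pmatrix},\qquad X=-B^{-1}D^{-1}Y^T(\Lambda+\mu uu^T).$$

For every $Y$, the matrix $Z^TAZ$ is block diagonal. So is $Z^T\Gamma Z$ if

$$\Gamma_{11}Y+\Gamma_{12}+X^T(\Gamma_{21}Y+\Gamma_{22})=0.$$

The implicit function theorem gives a smooth solution $Y$, with limit $ve^T/\|e\|^2$. Substitution yields

$$Z^TAZ=\operatorname{diag}(\Lambda',BD'),\qquad(Z^T\Gamma Z)^{-1}=\operatorname{diag}(M',N'),$$

where $(\Lambda',D',M',N')\to(\Lambda,D,M,N)$.

In the variables $Z^{-1}x$, write the gradients as $(w_k,q_k)$ and the directions as $(p_k,z_k)$. In the limit, the corresponding original vectors are

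$$\Big(w_k,\ q_k-\frac{v^Tw_k}{\|e\|^2}e\Big)\qquad\text{and}\qquad\Big(p_k+\frac{e^Tz_k}{\|e\|^2}v,\ z_k\Big). \tag{18}$$

*The reference run.* First take $\xi=\varepsilon=0$, so that Proposition 1 applies and $(w_0,q_0)\to(w,q_*)$. The vector $Z^{-1}s$ is an eigenvector of

$$T=\operatorname{diag}(M'\Lambda',BN'D')$$

with eigenvalue $1/\theta\sim B\lambda_s$. It therefore lies in the upper block for large $B$. Since $q_0$ is orthogonal to it, $q_0$ is an exact eigenvector of $D'N'$, with eigenvalue $\lambda'\to\lambda$.

Put $h_0=w^TMw$ and $\psi_0=q_*^TNq_*$. Direct computation of the first step and of the coefficient $\beta_0$ of $d_0$ in $d_1$ gives

$$B\alpha_0^*\to a=\frac{h_0+\psi_0}{\lambda\psi_0},\qquad w_1\to w,\qquad q_1\to-\frac{h_0}{\psi_0}q_*,\qquad1+\beta_0\to a\lambda. \tag{19}$$

Let $j_0=(M'w_0,N'q_0)$. For $1\le k\le m$, the Krylov space searched in the first $k+1$ steps is spanned by

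$$\Big(I-\frac T{B\lambda'}\Big)T^ij_0\quad(0\le i<k),\qquad j_1=\frac{Tj_0}{B^2\lambda'}=\Big(O(B^{-2}),\ \frac{N'q_0}B\Big).$$

The first $k$ vectors have zero upper part, and their lower parts tend to $(M\Lambda)^iMw$. Expand the displacement in these $k+1$ vectors, and require the new gradient to be orthogonal to the first $k$ of them and to $Bj_1$. This linear system tends to a nonsingular decoupled one. Its first $k$ equations define the $k$th iterate of Lemma 1, and its last equation makes the upper gradient vanish. Hence

$$w_{k+1}\to w^{(k)},\qquad q_{k+1}\to0\qquad(1\le k\le m).$$

The lower parts of steps $1,\dots,m$ tend to the steps of Lemma 1, and their upper parts are $O(1/B)$. Their steplengths, equal to $s_k^TAs_k/g_k^T\Gamma^{-1}g_k$, have positive finite limits. Thus, for $1\le k\le m$, the vectors $p_k$ and $Bz_k$ are bounded, and

$$E_k=p_k^T\Lambda'p_k+Bz_k^TD'z_k$$

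is bounded away from zero.

*The two errors.* Now let $B^m\xi$ and $B^m\varepsilon$ be bounded, and let $\Delta$ denote differences from the reference run. Because $q_*\ne0$, the quantities $B\alpha_0^*,w_1,q_1,p_1,z_1$ are smooth in $\xi,\varepsilon,\mu,1/B$ near zero. Their differences are therefore $O(B^{-m})$.

The vector $As$ is an eigenvector of $A\Gamma^{-1}$ and is $\Gamma^{-1}$-orthogonal to $G$. So $\alpha_0^*$ and $\beta_0$ have no first-order variation in $\xi$. After rescaling, the last term of (8) is $-\varepsilon(\alpha_0^*/\theta)d_0$, and $\alpha_0^*/\theta\to a\lambda_s$. From (8) and (19) we obtain

$$\Delta z_1=-\xi\,a(\lambda-\lambda_s)N\hat y+\varepsilon\,a\lambda_sNq_*+o(B^{-m}). \tag{20}$$

The two coefficient vectors are independent, since the state is good, $e^T\hat y=1$ and $e^Tq_*=0$.

*Amplification.* The subsequent exact steps satisfy

$$\alpha_k=-\frac{w_k^Tp_k+q_k^Tz_k}{E_k},\qquad w_{k+1}=w_k+\alpha_k\Lambda'p_k,\qquad q_{k+1}=q_k+\alpha_kBD'z_k,$$

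$$\beta_k=\frac{w_{k+1}^TM'\Lambda'p_k+Bq_{k+1}^TN'D'z_k}{E_k},$$

$$p_{k+1}=-M'w_{k+1}+\beta_kp_k,\qquad z_{k+1}=-N'q_{k+1}+\beta_kz_k.$$

Suppose that $1\le k\le m$ and that the differences of $w_k,q_k,p_k,z_k$ are $O(B^{k-1-m})$. Then $Bz_k$ is bounded in both runs. Consequently $\Delta E_k$, $\Delta\alpha_k$ and $\Delta w_{k+1}$ are $O(B^{k-1-m})$, while $\Delta\beta_k$ and $\Delta p_{k+1}$ are $O(B^{k-m})$. Moreover,

$$\Delta q_{k+1}=\alpha_kBD'\Delta z_k+O(B^{k-1-m}),\qquad\Delta z_{k+1}=-N'\Delta q_{k+1}+O(B^{k-1-m}).$$

This carries the induction to index $k+1$.

With (20), it follows that $q_{m+1}$ equals, up to $o(1)$, an invertible linear function of $(B^m\xi,B^m\varepsilon)$. This function depends continuously on the state. Choose $\xi$ and $\varepsilon$ so that its value is $q$. Then $(w_{m+1},q_{m+1})\to(w^+,q)$, while $g_0,\dots,g_m$ differ from the reference gradients by $O(1/B)$. Since $m\ge2$, we also have $(w_m,q_m)\to(w^-,0)$. Proposition 1 and (18) now give (15) and the first limit in (16).

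*The last step.* Multiply the numerator and denominator of $\beta_m$ by $\alpha_m$. The numerator tends to $(w^+)^TM(w^+-w^-)+q^TNq=h+\psi$. The denominator is minus the initial slope along $(p_m,z_m)$. By (10),

$$\beta_mp_m\to(h+\psi)(Mw^+/h-u),\qquad\beta_mz_m\to0.$$

Hence $p_{m+1}\to(\psi/h)Mw^+-(h+\psi)u$ and $z_{m+1}\to-\chi$. With (18), this gives (17). Finally $B\alpha_{m+1}\to(h+\psi)/\chi^TD\chi$, which gives the second limit in (16). ■

### 4.4. The upper block

For a large number $W$, put

$$e_\pm=(1,\pm1/W),\qquad D=\operatorname{diag}(1,\rho W^2),$$

and choose

$$\rho=\frac{W-1}{W+1},\quad\omega=5+\|v\|^2\quad\text{for }\theta^s;\qquad\rho=\frac13,\quad\omega=8\quad\text{for }\theta^o.$$

Apply Lemma 3 with $e=e_+$ and

$$\chi=Wt\sqrt h\,e_-,\qquad t\in\{\pm\tfrac14,\pm\tfrac12\}. \tag{21}$$

The limits of $d_{m+1}/\theta$ and $g_{m+2}$ define a new state, with $e=e_-$. Reflection of the last coordinate commutes with $A$ and with the algorithm, so we use it to restore $e=e_+$. The new state does not depend on the old $q_*$. Denote its pair $(w,v)$ by $\Phi_t(w,v)$.

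**Lemma 4.** *Let $(w,v)$ range over a compact subset of $\Omega$, with $e=e_+$ and $q_*\ne0$. For all sufficiently large $W$ the state is good. The limiting gradients of Lemma 3 violate (6) strictly for $k\le m$ and satisfy it strictly for $k=m+1$. The new state has $q_*\ne0$. Uniformly as $W\to\infty$,*

$$\Phi_t(w,v)=S(w,v)+W^{-1}\big(0,\ F_t(S(w,v))\big)+o(W^{-1}). \tag{22}$$

**Proof:** In this proof all limits refer to $W\to\infty$. We have $M=I+vv^T+O(W^{-2})$, so $(w,M)$ is regular for large $W$. The component of $\chi$ orthogonal to $e_+$ tends to $(0,-2t\sqrt h)$. Also,

$$\hat y=\frac{(1,\rho W)}{1+\rho},\qquad\hat y^T\chi=Wt\sqrt h\,\frac{1-\rho}{1+\rho},\qquad\frac{D\chi}{\chi^TD\chi}=\frac{(1,-\rho W)}{Wt\sqrt h\,(1+\rho)}.$$

Every limiting gradient has first component one. So (15) shows that (6) fails for $k<m$.

*Scaling $\theta^s$.* Here $c\to1+\|v\|^2$, $\lambda\sim W^2/2$ and $\lambda_s\le2$, so the state is good. Since $\hat y^T\chi=t\sqrt h$, formula (14) gives

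$$\psi\to(5+\|v\|^2)t^2h,\qquad q=\big(0,\ \tfrac12ct\sqrt h\,W\big)+O(1),\qquad e_+^Tq=ct\sqrt h .$$

By (15) and (16), $g_{m+1}^Tg_m$ and $g_{m+2}-g_{m+1}$ are bounded, while $\|g_{m+1}\|$ is of exact order $W$. Thus (6) fails for $k=m$, and $g_{m+2}^Tg_{m+1}/\|g_{m+2}\|^2\to1$.

*Scaling $\theta^o$.* Here $c=16/(9+W^2)$ and $\lambda_s/\lambda\to1/3$, so the state is good. Since $\hat y^T\chi=Wt\sqrt h/2$, formula (14) gives $\psi\to8t^2h$ and $q\to0$. Thus (6) fails for $k=m$. For all four values of $t$ we have $(1+8t^2)/(4|t|)=3/2$. By (16),

$$g_{m+1}\to(w^+,-v^Tw^+,0),\qquad g_{m+2}\to\big(w^+,-v^Tw^+,\pm\tfrac32\sqrt h\big).$$

Hence $g_{m+2}^Tg_{m+1}/\|g_{m+2}\|^2\to4/13>0.2$.

In both cases the upper part of $g_{m+2}$ is not parallel to $e_-$ for large $W$, so the new $q_*$ is nonzero. In both cases $\psi\to\omega t^2h$. Dividing the vector in (17) by $Wt\sqrt h$, and using $e_+^Te_-/\|e_+\|^2=1+O(W^{-2})$, gives (22). ■

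### 4.5. The lower bound

**Theorem 2.** *Let $n\ge5$ and choose either scaling in (3). There is a constant $C=C(n)$ with the following property. For every $\eta\in(0,1)$ and every $\kappa\ge C\eta^{-1/(n-3)}$, there are a quadratic (1) on $R^n$ with condition number $\kappa$ and an infinite $\eta$-run, starting with $d_0=-g_0$, such that*

$$f(x_{k+1})\ge\Big(1-\frac{C}{\eta^{1/(n-3)}\,\kappa}\Big)f(x_k)\qquad\text{for all }k\ge0. \tag{23}$$

*Restarts occur exactly every $n-1$ iterations. Only the searches immediately before and after a restart may be inexact.*

**Proof:** *Choice of $W$.* Take $K$ from Lemma 2. By continuity and compactness, $K$ is covered by finitely many compact sets, each carried into the interior of $K$ by a single program. All the paths of these programs lie in the interior of one compact subset of $\Omega$. We apply Lemma 4 on that subset.

Replace each application of $S$ in a program by $\Phi_{1/2}$. To replace a flow, use (22), together with $S^2=\mathrm{id}$ and $F_{-t}=-F_t$, to obtain

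$$\Phi_t\circ\Phi_{-t}\circ\Phi_t\circ\Phi_t=\mathrm{id}+2W^{-1}(0,F_t)+o(W^{-1}).$$

Indeed, the increments of the first and third maps cancel to first order. By the convergence of Euler's method, $\lfloor W\tau/2\rfloor$ repetitions of this block converge uniformly to the flow of $F_t$ for time $\tau$.

Fix $W$ so large that Lemma 4 applies and each of the resulting finite compositions carries its compact set into the interior of $K$. This fixes $D$, depending only on $n$ and the scaling.

*The first step.* Choose $x_0$ so that $g_0=(w^*,\ell e_+)$, with $\ell$ so large that $(w^*,w^*/\ell)$ is interior to $K$. The first restart has $s=g_0/\ell$. As $B\to\infty$ and $\mu\to0$,

$$G\to\Big(w^*,\ \ell e_+-\frac{\|g_0\|^2}{\ell}\,\hat y\Big).$$

This state has $q_*\ne0$, because $e_+$ is not an eigenvector of $D$.

*Return of the actual iteration.* Let $\Sigma$ be the compact set of states satisfying

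$$(w,v)\in K,\qquad\|e-e_+\|\le\delta_1,\qquad C_0^{-1}\le\|q_*\|\le C_0.$$

The limits in Lemma 3, with the choice (21), are continuous in $e$ and independent of $q_*$. Hence, for small $\delta_1$ and large $C_0$, our finitely many limiting compositions carry $\Sigma$ into its interior. They pass through a compact set of good states, and the strict inequalities of Lemma 4 hold along them. The limiting initial state is also interior to $\Sigma$.

Only boundedly many cycles occur in these compositions. By the uniformity in Lemma 3, there are $B_0$ and $\mu_0>0$ such that, whenever $B\ge B_0$ and $0<\mu\le\mu_0$, the corresponding actual cycles carry every state of $\Sigma$ back into $\Sigma$. The actual initial state then lies in $\Sigma$ as well. We can therefore continue forever, with constants independent of the number of cycles.

It remains to produce each required $\xi$ by a steplength error. If a restart is made at step $r$, the exact search changes the gradient by $-(s^Tg_r)As/s^TAs$. So we need $\varepsilon_r=-\xi/s^Tg_r$. By (17) and (21), $|s^Tg_r|$ is bounded away from zero. At the first restart it equals $\|g_0\|^2/\ell$. Thus $\varepsilon_r=O(B^{-m})$.

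This error leaves $H_{r+1}$ unchanged. For large $B_0$ it also preserves the strict inequality (6). The constructed sequence is therefore a run of the algorithm, with all relative errors at most $C_1B^{-m}$. Each cycle has $m+2=n-1$ iterations.

*The rate.* In the normalization of the current cycle, steps and gradients are uniformly bounded. So one iteration lowers $f$ by at most a constant. The first component of each gradient is $1+O(\mu)$, which gives $f\ge1/(4\mu)$ for small $\mu_0$. Consequently

$$f(x_{k+1})\ge(1-C_2\mu)f(x_k)\qquad\text{for all }k.$$

Take $B=C_3\eta^{-1/m}$ with $C_3\ge\max\{B_0,m,C_1^{1/m}\}$, and take $\mu=B\rho W^2/\kappa$. If $C$ is large enough, the assumption on $\kappa$ gives $\mu\le\min\{\mu_0,1\}$. Then (9) has condition number $\kappa$, the run is an $\eta$-run, and (23) holds. ■

## 5. COMPARISONS

The two elementary upper bounds of this section show how sharp Theorem 2 is and which part of the algorithm is responsible for it. Both use the following perturbation estimate.

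Fix $\delta\in(0,\frac12]$, put $R=\kappa/\delta$, and normalize $\mu=1$ and $f(x_0)=1$. Below, $C$ denotes absolute constants. By Theorem 1, as long as $f(x_k)\ge\delta/2$, the quantities

$$\|x_k\|,\quad\|g_k\|,\quad\|d_k\|,\quad\|Ad_k\|,\quad|g_k^Td_k|,\quad d_k^TAd_k$$

lie between $R^{-C}$ and $R^C$. The matrices have operator norms at most $R^C$.

An iteration acts on $x_k$, $d_k$ and the stored restart matrix by a bounded number of sums, products and divisions by such quantities. Suppose that an $\eta$-run and a run with exact searches make the same choice between (4) and (5). The distance between their triples then satisfies

$$\mathrm{dist}_{k+1}\le R^C(\mathrm{dist}_k+\eta). \tag{24}$$

### 5.1. Inexact searches versus exact searches

**Proposition 2.** *There is an absolute constant $C$ such that, if $\eta\le(\delta/\kappa)^{Cn}$, every $\eta$-run reaches $f\le\delta f(x_0)$ within $n$ iterations.*

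**Proof:** Suppose that $f(x_n)>\delta$, and compare the run with the exact run from $x_0$. By Proposition 1, successive gradients of the exact run are orthogonal. Induction with (24) gives $\mathrm{dist}_k\le R^{C'k}\eta$ for $k\le n$, with an absolute $C'$. At each stage this distance is small enough to keep $f\ge\delta/2$ in the exact run and to make (6) fail in the inexact run. But the exact run terminates within $n$ iterations, a contradiction. ■

Let $\mathcal N(n,\kappa,\eta)$ be the largest number of iterations that an $\eta$-run needs to halve $f(x_0)$, over all quadratics in $R^n$ with condition number $\kappa$.

**Corollary 1.** *For either scaling, the following statements hold as $\kappa\to\infty$.*

*(a) For fixed $n\ge5$ and $\eta\in(0,1)$, we have $\mathcal N(n,\kappa,\eta)=\Theta(\kappa)$.*

*(b) For fixed $p>0$, we have $\sup_n\mathcal N(n,\kappa,\kappa^{-p})=\kappa^{1-o(1)}$.*

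*(c) For fixed $n\ge5$, the bound $\mathcal N(n,\kappa,\kappa^{-p})=O(\sqrt\kappa)$ fails if $0<p<(n-3)/2$. It holds if $p\ge Cn$, with $C$ absolute.*

**Proof:** Theorem 2 and Bernoulli's inequality give $\mathcal N\ge\eta^{1/(n-3)}\kappa/(2C(n))$. When $\kappa$ is too small for Theorem 2, this bound is trivial. Theorem 1 gives $\mathcal N\le1+\kappa/(1-\eta^2)$. These estimates prove (a), the first part of (c) and, since $n$ is arbitrary, (b). The rest is Proposition 2 with $\delta=1/2$. ■

### 5.2. The double update versus the single update

The *single update method* uses (4), with $r=k$, at every iteration. It is the scaled memoryless BFGS method. Its stability rests on local orthogonality, as in the finite precision theory of conjugate gradients [11, 21]. The proof below uses identities of Hestenes and Stiefel [12] and a summation argument in the manner of Nemirovsky and Yudin [14].

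**Proposition 3.** *There is an absolute constant $C$ such that, in every dimension and for either scaling, the single update method with $d_0=-g_0$ and $\eta\le(\delta/\kappa)^C$ reaches $f\le\delta f(x_0)$ within $3\sqrt\kappa\,\lceil\log_2(1/\delta)\rceil$ iterations.*

**Proof:** Put $f_k=f(x_k)$, $h_k=\|g_k\|^2$ and $p_k=-d_k/g_k^Td_k$. Suppose first that searches $k-1$ and $k$ are exact. Then $d_k$ is a multiple of the projection of $-g_k$ that is $A$-orthogonal to $d_{k-1}$. Hence $g_{k+1}$ is orthogonal to $d_{k-1}$, $d_k$ and $g_k$. It follows that

$$g_{k+1}^Tp_k=0,\qquad p_{k+1}=p_k-g_{k+1}/h_{k+1},$$

$$x_{k+1}=x_k+2(f_k-f_{k+1})p_k,\qquad h_k\le2\kappa(f_k-f_{k+1}).$$

These relations also hold for $k=0$.

For the inexact run, apply (24) to two exact steps started from $(x_{k-1},d_{k-1})$, or to one step if $k=0$. It shows that the four relations hold with errors at most $R^C\eta$ whenever $f_{k+1}>\delta$. By the argument of Theorem 1, there are at most $R^C$ such indices. Starting from $p_0=-g_0/h_0$, induction gives

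$$\|p_k\|^2=\sum_{j\le k}\frac1{h_j},\qquad-x_k^Tp_k=2f_k\|p_k\|^2,$$

with accumulated errors at most $R^C\eta$. Since $\|x_k\|^2\le2f_k$, the Cauchy-Schwarz inequality yields $\sum_{j\le k}1/h_j\le1/f_k$, provided the exponent in the assumption on $\eta$ is large enough.

Now let $i<k$, $f_k>\delta$ and $f_k\ge f_i/2$. Then $\sum_{i\le j<k}h_j\le4\kappa f_k$, and therefore

$$(k-i)^2\le\sum_{i\le j<k}h_j\ \sum_{i\le j<k}\frac1{h_j}\le4\kappa.$$

So every $\lfloor2\sqrt\kappa\rfloor+1\le3\sqrt\kappa$ iterations either halve $f$ or bring it down to $\delta$. ■

## 6. CONCLUSION

On quadratics of $n\ge5$ variables, the schemes of SCALCG and CONMIN with Powell's test need a line search tolerance of $\kappa^{-\Theta(n)}$ to guarantee halving the optimality gap in $O(\sqrt\kappa)$ iterations. Any tolerance that is a fixed power of $1/\kappa$ leaves their worst case over all dimensions at $\kappa^{1-o(1)}$. The single update method has no such dependence on the dimension. The instability therefore comes from combining the double update with restarts, and neither the spectral, the anticipative nor the Oren-Spedicato scaling removes it.

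These are worst-case results. The errors in Theorem 2 are chosen adversarially within the Wolfe conditions, and we do not claim that a particular line search routine produces them. The theorem is thus consistent with the experiments in [1]. The constant $C(n)$ comes from a compactness argument and is not explicit. Its growth, and the best constant in the exponent $\Theta(n)$, remain open.
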